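# Parameter-Dependent Lyapunov Functions under Large Rate Bounds: A System-Independent Law for LPV Systems with One Affine Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the benefit of a large parameter rate bound $\nu$ is captured by a given class $\mathcal F$ of parameter-dependent quadratic Lyapunov functions. For every system that is affine in one parameter, we show that the certified decay rate exceeds that of quadratic stability by $\kappa(\mathcal F)\Gamma/\nu+o(1/\nu)$. Here $\Gamma\ge0$ depends only on the system, and $\kappa(\mathcal F)$ does not depend on the system. In continuous time, and whenever $\Gamma>0$, affine and quadratic parameter dependence capture a vanishing fraction of the attainable improvement. Cubic dependence captures the fraction $8/(3\pi)\approx85\%$, and Gauss–Lobatto quadrature gives the fraction for every degree. The law also holds for exactly sampled systems with a fixed bound on the parameter step, where the affine fraction is positive. It holds for the continuous-time $\mathscr L_2$-gain when only the state matrix varies, under regularity assumptions. For any number of parameters in continuous time, the affine improvement is at most an explicit multiple of $\nu^{-2}$.

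## I. Introduction

Stability and performance of *linear parameter-varying* (LPV) systems are commonly certified by a Lyapunov function $x^\top\mathcal K(p)x$. A constant $\mathcal K$ gives quadratic stability, which allows arbitrarily fast variation. A parameter-dependent $\mathcal K$ can exploit a bound $\nu$ on the rate of variation [1], [2]. To obtain *linear matrix inequalities* (LMIs), its dependence on $p$ has to be chosen in advance.

Common choices are 1) affine dependence, often relaxed by partial convexity [1], [3]; 2) a copy of the dependence of the plant [4]; and 3) polynomials or splines [5], [6]. Rate bounds can also be exploited through multipliers [7], [8], while exact converse theorems use non-quadratic functions [9]. For a time-invariant parameter, a sufficient polynomial degree is known [10], and degree one is not sufficient [11]. At the opposite extreme, it is known that quadratic stability is recovered as $\nu\to\infty$ [1]. We know of no result that determines the speed of this convergence or its dependence on the chosen class.

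The question is prompted by an experiment of Cox, Weiland, and Tóth [3, Fig. 2], who vary the rate bound over seven decades. Their partial-convexity bound becomes constant at a finite rate, whereas a slack variable bound approaches its limit gradually. Different tests thus lose the benefit of the rate bound at different speeds. How much of this benefit exists, and which part of it does a given class retain?

The contributions are as follows. For one parameter, we prove that the first-order improvement over quadratic stability is the product of a constant $\Gamma$ of the system and a constant $\kappa$ of the class. In *continuous time* (CT), if $\Gamma>0$, polynomial dependence retains the following limiting fractions of the improvement attainable with arbitrary $C^1$ dependence.

| Degree | 1, 2 | 3, 4 | 5, 6 | 7, 8 |
|---|---|---|---|---|
| Fraction | $0$ | $\frac{8}{3\pi}\approx0.849$ | $\frac{4\sqrt5}{3\pi}\approx0.949$ | $\frac{64+28\sqrt7}{45\pi}\approx0.977$ |

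These numbers hold in every state dimension. In *discrete time* (DT), for exactly sampled systems, the same $\Gamma$ appears with different values of $\kappa$. For rank-one dependence with a single non-real Nyquist peak, we find $\Gamma$ in closed form, which gives the first-order rate correction to the circle criterion. For several parameters in CT, we prove bounds rather than exact fractions. All results concern what quadratic Lyapunov functions certify, which can be less than the true decay rate.

Section II gives the setting, and Section III derives the limit problem. Section IV contains the results on the decay rate. Section V treats the $\mathscr L_2$-gain, and Section VI returns to the example of [3]. Section VII concludes.

## II. Linear Parameter-Varying Systems

### A. LPV state-space representation

Let $\mathcal A(p)=A_0+\sum_{i=1}^{n_p}p_iA_i$ with real square matrices $A_i$, where $p\in\mathbb P=[-1,1]^{n_p}$. Rates are measured by $\|r\|=\max_i|r_i|/v_i$, with fixed weights satisfying $\min_iv_i=1$. The CT system is
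$$\dot x=\mathcal A(p)x,\qquad \|\dot p\|\le\nu .\tag{1a}$$
The DT system is its exactly sampled counterpart
$$x(t+1)=e^{T\mathcal A(p(t))}x(t),\qquad\|p(t+1)-p(t)\|\le h,\qquad T=h/\nu,\tag{1b}$$
where $h=2/N$ for a fixed integer $N\ge1$.

In CT, every pair $(p,q)\in\mathbb P^2$ is called *admissible*, and $\ell(p,q)=\|q-p\|$. In DT, a pair is admissible if $\|q-p\|\le h$, and $\ell(p,q)=h$. We always write $m=(p+q)/2$ and $\varepsilon=1/\nu$. In formulas that cover both cases, $h=0$ in CT.

### B. Notation

The space $\mathcal F_\infty$ is $C^1(\mathbb P)$ in CT and $C(\mathbb P)$ in DT. A *class* $\mathcal F$ is either $\mathcal F_\infty$ or a finite-dimensional subspace of it that contains the affine functions. The polynomials of degree at most $d\ge1$ form the class $\mathcal F_d$. For symmetric matrix functions, membership is understood entrywise. We put $\rho(p)=\sqrt{1-p^2}$ and
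$$L_pG=\mathcal A(p)^\top G+G\mathcal A(p).$$
For $n_p=1$, subscripts $\pm$ indicate $p=\pm1$. Three standard facts are used.

- **F1.** If $\pm\Delta\preceq Q$, then $|y^\top\Delta x|^2\le(x^\top Qx)(y^\top Qy)$.
- **F2.** For $Q_\pm\succeq0$, we have $\begin{bmatrix}Q_+&X\\X^\top&Q_-\end{bmatrix}\succeq0$ if and only if $X=Q_+^{1/2}UQ_-^{1/2}$ with $\|U\|_2\le1$.
- **F3** (Finsler). Let $S$ and $Q\succeq0$ be continuous symmetric matrix functions on a compact set, with $S$ negative definite on $\ker Q$ at each point. Then $S-\tau Q\preceq-\delta I$ for some constants $\tau,\delta>0$.

## III. Certified Decay Rates

### A. Certificates

**Definition 1 (Certificate).** A function $\mathcal K\succ0$ is a *certificate* for the decay rate $\alpha$ if, in CT,
$$L_p\mathcal K(p)+2\alpha\mathcal K(p)+\textstyle\sum_ir_i\partial_i\mathcal K(p)\preceq0\quad\text{for all }p\in\mathbb P,\ \|r\|\le\nu,\tag{2a}$$
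or, in DT,
$$e^{2\alpha T}e^{T\mathcal A(p)^\top}\mathcal K(q)e^{T\mathcal A(p)}-\mathcal K(p)\preceq0\quad\text{for all admissible }(p,q).\tag{2b}$$

Let $\alpha_{\mathcal F}(\nu)$ be the supremum of the rates certified by some $\mathcal K\in\mathcal F$, abbreviated to $\alpha_d(\nu)$ for $\mathcal F_d$, $1\le d\le\infty$. Let $\alpha_0$ be the supremum for constant $\mathcal K$ in (2a). A constant solution of (2a) also solves (2b), so $\alpha_{\mathcal F}(\nu)\ge\alpha_0$ in both cases.

Replacing $A_0$ by $A_0+\alpha_0I$ shifts all rates equally. *In Sections III and IV this replacement is made, so that $\alpha_0=0$*, except in the hypotheses of Theorem 2. After the shift, put
$$\mu=\max_{p\in\mathbb P}\textstyle\sum_i|\lambda_i(\mathcal A(p))|.$$

**Lemma 1 (Certificates are nearly constant).** Every certificate for a rate $\alpha\ge0$ satisfies $e^{-4\mu\varepsilon}\mathcal K(0)\preceq\mathcal K(p)\preceq e^{4\mu\varepsilon}\mathcal K(0)$.

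*Proof.* In CT, the matrix $R=-(L_p+2\alpha)\mathcal K(p)$ is positive semi-definite, and $\operatorname{tr}(\mathcal K(p)^{-1}R)\le2\mu$. Hence
$$\pm\textstyle\sum_ir_i\partial_i\mathcal K(p)\preceq R\preceq2\mu\mathcal K(p)\quad\text{for }\|r\|\le\nu,\tag{3}$$
and we integrate along a segment.

In DT, let $\Phi=e^{T(\mathcal A(p)+\alpha I)}$. By (2b) with $q=p$, the eigenvalues of $\mathcal K(p)^{-1}\Phi^\top\mathcal K(p)\Phi$ lie in $(0,1]$. Their product is at least $e^{-2\mu T}$, and so is each of them. Thus
$$\Phi^\top\mathcal K(q)\Phi\preceq\mathcal K(p)\preceq e^{2\mu T}\Phi^\top\mathcal K(p)\Phi .$$
Cancel $\Phi$ and iterate at most $N$ times. ∎

Bring the $A_i$ to a common block triangular form whose diagonal blocks are *irreducible*, i.e., have no nontrivial common invariant subspace. These diagonal systems are called the *blocks*.

**Lemma 2 (Reduction to blocks).**

i) If every block has a certificate in $\mathcal F$ (or a constant one) for the rate $\alpha$, then so does the system for every smaller rate.

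ii) A certificate $\mathcal K\in\mathcal F$ induces on each block a certificate $\hat{\mathcal K}\in\mathcal F_\infty$ for the same rate $\alpha$, which is constant if $\mathcal K$ is. If $\alpha\ge0$, there is $\tilde{\mathcal K}\in\mathcal F$ with $0\preceq\tilde{\mathcal K}-\hat{\mathcal K}\preceq O(\varepsilon^2)\hat{\mathcal K}(0)$, where the constant depends only on $\mu$.

*Proof.* For i), make the off-diagonal blocks small by a constant similarity and use a block diagonal certificate.

For ii), let the block act on a quotient $V/V'$ of invariant subspaces. Restrict to $V$ and choose a $\mathcal K(0)$-orthonormal basis that starts with a basis of $V'$. Set
$$\hat{\mathcal K}=\mathcal K_{22}-\mathcal K_{21}\mathcal K_{11}^{-1}\mathcal K_{12},\qquad\tilde{\mathcal K}=\mathcal K_{22}.$$
Then $\xi^\top\hat{\mathcal K}(p)\xi$ is the minimum of $x^\top\mathcal K(p)x$ over the representatives $x$ of $\xi$. At the minimizer, $\mathcal K(p)x\perp V'$ and $x^\top\partial_i\mathcal K\,x=\xi^\top\partial_i\hat{\mathcal K}\,\xi$. Evaluating (2) at this $x$ gives (2) for $\hat{\mathcal K}$. The last claim holds because $\mathcal K=I+O(\varepsilon)$ by Lemma 1. ∎

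In particular, $\alpha_0$ is the smallest of the corresponding rates of the blocks. Blocks that attain it are called *critical*.

On a critical block, a matrix $K\succ0$ is *optimal* if $Q(p):=-L_pK\succeq0$ on $\mathbb P$. Every nonzero $K\succeq0$ with this property is positive definite. Indeed, $Kx=0$ gives $x^\top Q(p)x=0$, hence $Q(p)x=0$ and $K\mathcal A(p)x=0$, so $\ker K$ is invariant.

### B. The limit problem

As in averaging theory [12], we perturb a Lyapunov function of the limit problem by a term of order $\varepsilon$.

**Definition 2 (Corrector).** A symmetric matrix function $H$ on $\mathbb P$ is a *corrector of level $\eta$* for a critical block if, for some optimal $K$,
$$\pm\big(H(q)-H(p)\big)\preceq\ell(p,q)\,Q(m)\quad\text{for all admissible }(p,q),\tag{4a}$$
$$L_uH(u)+2\eta K\prec0\ \text{ on }\ker Q(u)\quad\text{for every vertex }u\text{ of }\mathbb P.\tag{4b}$$

**Lemma 3 (Correctors and certificates).** Let $\eta>0$.

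i) If every critical block has a corrector of level $\eta$ in $\mathcal F$, then $\liminf_{\nu\to\infty}\nu\alpha_{\mathcal F}(\nu)\ge\eta$.

ii) If $\limsup_{\nu\to\infty}\nu\alpha_{\mathcal F}(\nu)>\eta$, then every critical block has a corrector of level $\eta$. It can be taken in $\mathcal F$ if $\mathcal F$ is finite-dimensional.

*Proof.* For bounded $\mathcal K$ and $\alpha=O(\varepsilon)$, the left side of (2b), divided by $T$, equals
$$\frac{\mathcal K(q)-\mathcal K(p)}T+(L_p+2\alpha)\mathcal K(q)+\frac T2L_p^2\mathcal K(q)+O(\varepsilon^2).\tag{5}$$

*Part i.* By Lemma 2, it suffices to treat one critical block. Fix $\theta\in(0,1)$ and take
$$\mathcal K=K+\varepsilon\big(\theta H-\tfrac h2Q\big)\in\mathcal F,\qquad\alpha=\varepsilon\theta\eta.$$
By (4a), the left side of (2a), or the expression (5), is at most
$$-(1-\theta)Q(m)+\varepsilon S+O(\varepsilon^2),\qquad S=\theta\big(L_pH(q)+2\eta K\big)-hL_pQ(m),\tag{6}$$
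where $q=m=p$ in CT.

Let $0\ne x\in\ker Q(m)$, and consider the smallest face of $\mathbb P$ that contains $m$. It contains $p$ and $q$. As $Q$ is affine and positive semi-definite, $Q(\cdot)x=0$ on this face. By (4a) and F1, $H(\cdot)x$ is constant on it. Therefore $x^\top(L_pH(q)+2\eta K)x$ is affine in $p$ and independent of $q$ on the face. It is negative at the vertices by (4b). Since $x^\top(L_pQ(m))x=0$, we get $x^\top Sx<0$.

By F3, (6) is negative definite for small $\varepsilon$. Now let $\theta\to1$.

*Part ii.* For some $\eta'>\eta$, there are certificates for $\alpha=\varepsilon\eta'$ along a sequence $\nu\to\infty$. Let $\mathcal K_\nu$ be the induced certificates of a critical block, scaled so that $\operatorname{tr}\mathcal K_\nu(0)=1$. By Lemma 1, a subsequence converges uniformly to a constant $K$. Taking $r=0$ in (2a), or $q=p$ in (5), shows that $K$ is optimal.

The functions
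$$H_\nu=\nu\big(\mathcal K_\nu-\mathcal K_\nu(0)\big)+\tfrac h2Q$$
are uniformly bounded. By Tychonoff's theorem, they have a cluster point $H_*$ for pointwise convergence. If $\mathcal F$ is finite-dimensional, it is closed in this topology, and $H_*\in\mathcal F$ by Lemma 2.

Integrating (2a) along a segment, or using (5), gives
$$H_\nu(q)-H_\nu(p)\preceq\ell(p,q)Q(m)+o(1).$$
Since $p$ and $q$ can be exchanged, $H_*$ satisfies (4a).

Finally, take $r=0$ or $q=p$ at a vertex $p=u$, and multiply by $\nu$. The form $L_uQ(u)$ vanishes on $\ker Q(u)$, so
$$L_u\big(H_\nu(u)+\nu\mathcal K_\nu(0)\big)+2\eta'K\preceq o(1)\quad\text{on }\ker Q(u).$$
Fix a large $\nu$ for which $H_\nu$ is close to $H_*$ at all vertices. Then $H_*+\nu\mathcal K_\nu(0)$ is a corrector of level $\eta$. ∎

## IV. The Benefit of a Large Rate Bound

### A. Reduction to a scalar problem

Let $n_p=1$. Call $\phi:[-1,1]\to\mathbb R$ a *profile* if $|\phi(q)-\phi(p)|\le\ell(p,q)\rho(m)$ for all admissible pairs. For $C^1$ functions in CT, this is equivalent to $|\phi'|\le\rho$, because $\rho$ is concave. Define
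$$\kappa(\mathcal F)=\sup\{\phi(1)-\phi(-1):\ \phi\in\mathcal F\text{ is a profile}\}.$$

**Lemma 4 (Values of $\kappa$).** Every profile, regular or not, satisfies $\phi(1)-\phi(-1)\le\kappa(\mathcal F_\infty)$. In CT,
$$\kappa(\mathcal F_\infty)=\frac\pi2,\qquad\kappa(\mathcal F_{2k-1})=\kappa(\mathcal F_{2k})=\sum_{j=0}^kw_j\rho(t_j),\tag{7}$$
where $t_j,w_j$ are the nodes and weights of the $(k+1)$-point Gauss–Lobatto rule on $[-1,1]$. In DT,
$$\kappa(\mathcal F_\infty)=h\sum_{j=1}^N\rho\big(-1+(j-\tfrac12)h\big),\qquad\kappa(\mathcal F_1)=\sqrt{h(4-h)}.\tag{8}$$

*Proof.* See the Appendix. ∎

The next lemma explains why a scalar problem governs systems of any dimension. Consider the conditions
$$\begin{bmatrix}Q_+&X\\X^\top&Q_-\end{bmatrix}\succeq0,\qquad G_+-G_-=Y:=\tfrac12(X+X^\top),\tag{9}$$
in a square matrix $X$ and symmetric matrices $G_\pm$.

**Lemma 5 (One profile suffices).** Let $Q$ be affine and positive semi-definite on $[-1,1]$, and let $\mathcal N_\pm=\ker Q_\pm$.

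i) If (9) holds and $\phi$ is a profile with $\phi(-1)=0$ and $\phi(1)=k$, then $H=kG_-+\phi Y$ satisfies (4a), and $H(\pm1)=kG_\pm$.

ii) Let $H$ satisfy (4a), with $H\in\mathcal F$ if $\mathcal F$ is finite-dimensional. For every $k>\kappa(\mathcal F)$, (9) has a solution with $kG_\pm x=H(\pm1)x$ for all $x\in\mathcal N_\pm$.

*Proof. Part i.* Evaluate the block form in (9) at $\big(\sqrt{1+m}\,x,\ \mp\sqrt{1-m}\,x\big)$. This gives $\pm\rho(m)Y\preceq Q(m)$, and (4a) follows.

*Part ii.* For $x\in\mathcal N_+$ and $y\in\mathcal N_-$,
$$x^\top Q(m)x=\tfrac{1-m}2\,x^\top Q_-x,\qquad y^\top Q(m)y=\tfrac{1+m}2\,y^\top Q_+y.$$
Put $a=\frac12\|Q_+^{1/2}y\|_2\|Q_-^{1/2}x\|_2$. By F1,
$$|y^\top(H(q)-H(p))x|\le a\,\ell(p,q)\rho(m).$$
Thus $y^\top H(\cdot)x$ is $a$ times a profile, or is constant if $a=0$. Consequently, $\Delta=H(1)-H(-1)$ satisfies $|y^\top\Delta x|\le ka$.

This bilinear form is therefore a bounded form in $Q_+^{1/2}y$ and $Q_-^{1/2}x$. Extending it by zero on the orthogonal complements yields a contraction $U$ with
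$$y^\top\Delta x=\tfrac k2\,y^\top Q_+^{1/2}UQ_-^{1/2}x\qquad(x\in\mathcal N_+,\ y\in\mathcal N_-).$$
Set $X=Q_+^{1/2}UQ_-^{1/2}$, which satisfies the inequality in (9) by F2. As $X^\top\mathcal N_+=0$, the form $E=\Delta-kY$ vanishes on $\mathcal N_-\times\mathcal N_+$. Moreover, $E$ annihilates $\mathcal N=\mathcal N_+\cap\mathcal N_-$, because $Y$ does and, by F1, so does $\Delta$.

Write $\mathcal N_-=\mathcal N\oplus\mathcal U$. Let $\Pi$ be a projection with kernel $\mathcal N_+$ that fixes $\mathcal U$. Put $E_+=\Pi^\top E\Pi$ and $E_-=E_+-E$. Then $E_+\mathcal N_+=0$ and $E_-\mathcal N=0$. For $y\in\mathcal U$ and any $z$,
$$z^\top E_-y=(\Pi z-z)^\top Ey=0,$$
so $E_-\mathcal N_-=0$. The matrices $G_\pm=(H(\pm1)-E_\pm)/k$ have the required properties. ∎

### B. The case of one parameter

For a critical block, consider the numbers $g>0$ for which there exist $K\succ0$, $X$, and $G_\pm$ such that
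$$\text{(9) holds with }Q_\pm=-L_\pm K,\qquad L_\pm G_\pm+2gK\prec0.\tag{10}$$
For fixed $g$, this is a finite set of LMIs. Take the supremum of these $g$, or zero if there are none. Let $\Gamma$ be the minimum of the resulting values over the critical blocks.

**Theorem 1 (Product law in CT and DT).** Let $n_p=1$. For all $A_0,A_1$, the constant $\Gamma$ is finite, and for every class $\mathcal F$,
$$\alpha_{\mathcal F}(\nu)=\alpha_0+\frac{\kappa(\mathcal F)\,\Gamma}\nu+o(1/\nu)\qquad(\nu\to\infty).$$

*Proof.* We show i) finiteness, ii) the lower bound, and iii) the upper bound.

*Part i.* Scale (10) so that $\operatorname{tr}K=1$. The optimal matrices of trace one form a compact set of positive definite matrices, and $X$ is bounded by F2. If $g$ were large enough, then $G=(G_++G_-)/2$ would satisfy
$$L_\pm G\prec\mp\tfrac12L_\pm Y-2gK\prec0.$$
For small $s>0$, the constant matrix $K+sG$ would certify a positive rate, contradicting criticality.

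*Part ii.* We may assume $\kappa(\mathcal F)\Gamma>0$. Let $0<g<\Gamma$, and let $\phi\in\mathcal F$ be a profile with $\phi(-1)=0$ and $\phi(1)=k>0$. By Lemma 5, each critical block has a corrector of level $kg$ in $\mathcal F$. Lemma 3 gives $\liminf\nu\alpha_{\mathcal F}(\nu)\ge kg$.

*Part iii.* Let $0<\eta<\limsup\nu\alpha_{\mathcal F}(\nu)$ and $k>\kappa(\mathcal F)$. On each critical block, apply Lemma 5 to the corrector from Lemma 3. The value $x^\top(L_\pm G)x$ depends on $G$ only through $Gx$. Hence $L_\pm G_\pm+2(\eta/k)K\prec0$ on $\mathcal N_\pm$.

Adding $\tau K$ to both $G_\pm$ preserves (9) and subtracts $\tau Q_\pm$ from these matrices. By F3, (10) is feasible with $g=\eta/k$. Thus $\eta\le k\Gamma$. Let $k\downarrow\kappa(\mathcal F)$. ∎

The first four sums in (7) are $0$, $4/3$, $2\sqrt5/3$, and $(32+14\sqrt7)/45$. Division by $\pi/2$ gives the table in Section I.

*Remark 1.* In CT, the proof constructs certificates of the form $K_0+\phi(p)K_1$, which have no more unknowns than affine ones. The choice $\phi=3p-p^3$ attains the cubic coefficient. The choice $\phi=p\sqrt{1-p^2}+\arcsin p$ is first-order optimal for every system.

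*Remark 2.* By (8), affine dependence in DT is first-order optimal for $N=1$ and $N=2$. As $h\to0$, its fraction is asymptotic to $(4/\pi)\sqrt h$.

*Remark 3.* An irreducible system has $\Gamma>0$ if the shifted matrices $\mathcal A(\pm1)$ are Hurwitz and some optimal $K$ has $Q(0)\succ0$. To see this, solve $L_\pm G_\pm=-I$ and interpolate $G_\pm$ by the cubic with zero end slopes. Since $Q(p)\succeq(1-|p|)Q(0)$, a small multiple of this cubic is a CT corrector of positive level.

### C. Rank-one dependence

For $A_1=bc^\top$, quadratic stability is the circle criterion, and $\Gamma$ can be read from the Nyquist curve.

**Theorem 2 (Rate correction to the circle criterion).** Let $\mathcal A(p)=A_0+pbc^\top$ with $(A_0,b,c^\top)$ minimal. Suppose that $A_0+aI$ is Hurwitz and that $W(s)=c^\top(sI-A_0-aI)^{-1}b$ has $\mathcal H_\infty$ norm one, attained only at $\pm j\omega$ with $\omega>0$. If $W(j\omega)$ is not real, then $\alpha_0=a$ and
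$$\Gamma=\frac{\omega\,|\operatorname{Im}W(j\omega)|}{|W'(j\omega)|}>0.\tag{11}$$

*Proof.* Assume $a=0$. Minimality implies irreducibility, since a common invariant subspace either contains $b$ or lies in $\ker c^\top$. Write $W(j\omega)=e^{2j\psi}$, so that $\sin2\psi\ne0$. Define real vectors $x,y$ by
$$\zeta=x-jy=e^{-j\psi}(j\omega I-A_0)^{-1}b.$$
Then $c^\top x=\cos\psi$, $c^\top y=-\sin\psi$, $\mathcal A_+x=\omega y$, and $\mathcal A_-y=-\omega x$. Hence, for all symmetric $G_\pm$,
$$x^\top(L_+G_+)x+y^\top(L_-G_-)y=2\omega\,x^\top(G_+-G_-)y.\tag{12}$$
In particular, no constant matrix certifies a positive rate.

The bounded real lemma for minimal stable realizations of norm at most one [13] provides $K_*\succ0$ with
$$A_0^\top K_*+K_*A_0+cc^\top+K_*bb^\top K_*=0.\tag{13}$$
Equivalently, $-L_\pm K_*=(c\mp K_*b)(c\mp K_*b)^\top$. Thus $\alpha_0=0$.

*Part i (upper bound).* Let $K$ be any optimal matrix. By (12), $Q_+x=Q_-y=0$. We also have $Q_--Q_+=2(Kbc^\top+cb^\top K)$. The identity $x^\top(Q_--Q_+)y=0$ gives $b^\top Kx=\tau\cos\psi$ and $b^\top Ky=\tau\sin\psi$ for some real $\tau$. It follows that
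$$x^\top Q_-x=4\tau\cos^2\psi,\qquad y^\top Q_+y=4\tau\sin^2\psi,$$
so $\tau\ge0$. The equations $Q_+x=Q_-y=0$ combine to $(j\omega I+A_0^\top)K\zeta=-\tau e^{j\psi}c$. Therefore $\zeta^*K\zeta=-\tau e^{2j\psi}\overline{W'(j\omega)}$. This number is positive, so $\tau>0$ and
$$x^\top Kx+y^\top Ky=\tau|W'(j\omega)|.$$
Also, $x$ and $y$ are independent, because $Q_+x=0\ne Q_+y$.

Under (9), F2 gives $X^\top x=0$ and $|y^\top Xx|\le2\tau|\sin2\psi|$. By (12), the conditions (10) imply
$$\omega\,y^\top Xx+2g\tau|W'(j\omega)|<0.\tag{14}$$
Hence $\Gamma$ is at most the value in (11).

*Part ii (lower bound).* Take $K=K_*$ and $X=-Q_+yx^\top Q_-/(2\tau|\sin2\psi|)$. The block inequality in (9) holds, and so does (14) for every $g$ below the value in (11).

Suppose that no $G_\pm=G\pm Y/2$ solve (10). By convex separation, there are $Z_\pm\succeq0$, not both zero, with
$$\sum_\pm(\mathcal A_\pm Z_\pm+Z_\pm\mathcal A_\pm^\top)=0,\qquad\sum_\pm\operatorname{tr}\Big(Z_\pm\big(\pm\tfrac12L_\pm Y+2gK\big)\Big)\ge0.\tag{15}$$
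Pairing the equation with $K$ gives $Q_\pm Z_\pm=0$. Hence $\mathcal A_\pm Z_\pm=FZ_\pm$, where $F=A_0+bb^\top K$. The matrix $Z=Z_++Z_-$ then solves $FZ+ZF^\top=0$. Its range is thus $F$-invariant, and $F$ is similar to a skew-symmetric matrix on it.

If $F\xi=j\omega'\xi$ with $\xi\neq0$, then $\xi=(j\omega'I-A_0)^{-1}b\,(b^\top K\xi)$, and (13) gives $|c^\top\xi|=|b^\top K\xi|$. So $|W(j\omega')|=1$ and $\omega'=\pm\omega$. The range of $Z$ therefore lies in $\operatorname{span}\{x,y\}$.

It follows that $Z_+=z_+xx^\top$ and $Z_-=z_-yy^\top$. The equation in (15) forces $z_+=z_->0$. The inequality in (15) now contradicts (14). ∎

### D. Generalization to several parameters

**Theorem 3 (Affine dependence in CT).** For every $n_p$ and every $\nu>0$,
$$\alpha_1(\nu)-\alpha_0\le4\mu^3/\nu^2.$$
If $n_p=1$ and $\Gamma>0$, then also $\liminf_{\nu\to\infty}\nu^2(\alpha_1(\nu)-\alpha_0)>0$.

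*Proof. Part i.* Let an affine $\mathcal K$ certify $\alpha\ge0$. Fix $p$, put $\bar A=\mathcal A(p)+\alpha I$, and use coordinates in which $\mathcal K(p)=I$. Then $R=-(\bar A+\bar A^\top)\succeq0$. The eigenvalues of $\bar A$ lie in the closed left half-plane, so their moduli sum to at most $\mu$. Hence
$$\|\bar A\|_F^2=\tfrac12\|R\|_F^2-\operatorname{tr}\bar A^2\le2(\operatorname{tr}\bar A)^2-\operatorname{tr}\bar A^2\le2\mu^2.$$
Let $E=\mathcal K(p)-\mathcal K(0)$. Taking $r=\nu p$ in (3) gives $\pm\nu E\preceq R\preceq2\mu I$. By F1,
$$2x^\top\mathcal K(0)\bar Ax=-x^\top Rx-2x^\top E\bar Ax\le\varepsilon^2(\bar Ax)^\top R\bar Ax\le4\mu^3\varepsilon^2x^\top x.$$
Finally, $I=\mathcal K(p)\preceq2\mathcal K(0)$ because $\mathcal K(-p)\succ0$. So the constant matrix $\mathcal K(0)$ certifies $\alpha-4\mu^3\varepsilon^2$, which must be at most zero.

*Part ii.* On each critical block, take a solution of (10) with $g>0$. Let $H$ be affine with $H(\pm1)=G_\pm$. Since $Y$ annihilates $\mathcal N_+\cap\mathcal N_-$, the matrix $S=L_pH(p)+2gK$ is negative definite on $\ker Q(p)$ for every $p$, as in Lemma 3. Let $\delta$ be given by F3.

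By F2 and $\min_\pm x^\top Q_\pm x\le x^\top Q(p)x$, there is a constant $C_1$ with $|x^\top Yx|\le C_1\|x\|_2(x^\top Q(p)x)^{1/2}$. Take $\mathcal K=K+s\varepsilon^2H$ and $\alpha=sg\varepsilon^2$. The left side of (2a) is at most
$$-\tfrac12Q(p)+s\varepsilon^2S+\tfrac18s^2C_1^2\varepsilon^2I+O(\varepsilon^4).$$
For fixed $s>0$ with $sC_1^2<8\delta$, this is negative definite for small $\varepsilon$. Apply Lemma 2. ∎

**Theorem 4 (Cubic dependence in CT).** Let $\mathcal F$ consist of the polynomials of degree at most three in each parameter. Then
$$\liminf_{\nu\to\infty}\nu\big(\alpha_{\mathcal F}(\nu)-\alpha_0\big)\ge\frac1{3n_p}\limsup_{\nu\to\infty}\nu\big(\alpha_\infty(\nu)-\alpha_0\big).$$

*Proof.* By Lemma 3, it suffices to turn a corrector $H$ of level $\eta$ into one in $\mathcal F$ of level $\eta/(3n_p)$.

Let $\bar H$ be the multi-affine interpolant of the vertex values of $H$. Let $q^{(i)}$ denote $q$ with its $i$-th entry set to zero. Applying (4a) to the edges and interpolating gives $\pm v_i\partial_i\bar H(q)\preceq Q(q^{(i)})$.

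Define $\tilde H(p)=\bar H(s(p))$, where $s_j(p)=(3p_j-p_j^3)/2$. This function lies in $\mathcal F$ and agrees with $H$ at the vertices. With $t=(1-p_i^2)/2$ and $z=s(p)^{(i)}$,
$$\pm v_i\partial_i\tilde H(p)\preceq3tQ(z).$$
We have $t\le\min\{\frac12,1-|p_i|\}$ and
$$1\pm s_j=\tfrac12(1\pm p_j)^2(2\mp p_j)\le\tfrac98(1\pm p_j).$$
Hence $t(1\pm z_j)\le1\pm p_j$ for all $j$, which means that $(p-tz)/(1-t)\in\mathbb P$. As $Q$ is affine and positive semi-definite, $tQ(z)\preceq Q(p)$. Summing over $i$ and integrating along segments shows that $\tilde H/(3n_p)$ satisfies (4a). ∎

## V. Quadratic Performance

Let $n_p=1$, leave $A_0$ unshifted, and consider
$$\dot x=\mathcal A(p)x+Bw,\qquad z=Cx+Dw,$$
with constant $B,C,D$. For $\gamma>\|D\|_2$, put
$$J_\gamma=\begin{bmatrix}\gamma I&-D^\top\\-D&\gamma I\end{bmatrix},\qquad V_K=\begin{bmatrix}KB&C^\top\end{bmatrix},\qquad\Psi(K,\gamma)=V_KJ_\gamma^{-1}V_K^\top.$$
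After a Schur complement, the standard $\mathscr L_2$-gain test [2], [3] requires $\mathcal K\succ0$ and
$$L_p\mathcal K(p)\pm\nu\mathcal K'(p)+\Psi(\mathcal K(p),\gamma)\prec0\quad\text{on }\mathbb P.\tag{16}$$
Let $\gamma_{\mathcal F}(\nu)$ be the infimum of $\gamma$ over $\mathcal K\in\mathcal F$, and $\gamma_0$ the infimum over constant $\mathcal K$.

**Theorem 5 (Product law for the $\mathscr L_2$-gain).** Assume that $\alpha_0>0$, that $(A_0,B)$ is controllable, and that $\gamma_0>\|D\|_2$. There is $\Gamma_{\rm g}\in[0,\infty)$ such that, for every class $\mathcal F$ and with the CT values of $\kappa$,
$$\gamma_{\mathcal F}(\nu)=\gamma_0-\frac{\kappa(\mathcal F)\,\Gamma_{\rm g}}\nu+o(1/\nu).$$

*Proof.* The map $\Psi$ is smooth and jointly matrix convex. Since $\alpha_0>0$, (16) has a constant solution $(K^\circ,\gamma^\circ)$ with $\gamma^\circ>\gamma_0$.

*Part i (a priori bounds).* Suppose that (16) holds with $\gamma\le\gamma_0$. Then $\Psi\succeq\mathcal KBB^\top\mathcal K/(2\gamma_0)$. Thus $2\gamma_0\mathcal K(0)^{-1}$ dominates the controllability Gramian of $(A_0,B)$, which bounds $\mathcal K(0)$.

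Next, $\pm\nu\mathcal K'\preceq-L_p\mathcal K$ and Grönwall's inequality give $\mathcal K-\mathcal K(0)=O(\varepsilon)$. The constant pair $(\mathcal K(0),\gamma)$ therefore violates (16) by $O(\varepsilon)$. Mixing it with $(K^\circ,\gamma^\circ)$, with a weight of order $\varepsilon$, restores feasibility. Hence $\gamma_0-\gamma=O(\varepsilon)$.

*Part ii (linearization).* Now call $K\succeq0$ optimal if $Q(p):=-L_pK-\Psi(K,\gamma_0)\succeq0$ on $\mathbb P$. This $Q$ is again affine. For constant symmetric $G$ and $\gamma_0-s>\|D\|_2$, convexity gives
$$L_p(K+G)+\Psi(K+G,\gamma_0-s)\succeq-Q(p)+\hat L_pG+sM,\tag{17}$$
with equality up to second order in $(G,s)$. Here $M=V_KJ_{\gamma_0}^{-2}V_K^\top$, and $\hat L_p$ is $L_p$ with $\mathcal A(p)$ replaced by the affine function $\mathcal A(p)+[\,B\ \ 0\,]J_{\gamma_0}^{-1}V_K^\top$. Define correctors by (4), with $\hat L$ and $M$ in place of $L$ and $2K$.

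*Part iii (analogue of Lemma 3).* Given a corrector in $\mathcal F$, take $\mathcal K=K+\varepsilon\theta H$ and $\gamma=\gamma_0-\varepsilon\theta\eta$. The bound (6) and the argument following it apply with the same replacements, and give (16) for small $\varepsilon$. Positivity of $\mathcal K$ follows from $L_p\mathcal K(p)\prec0$, as $\mathcal A(p)$ is Hurwitz.

Conversely, let $\mathcal K_\nu\in\mathcal F$ solve (16) with $\gamma=\gamma_0-\varepsilon\eta'$ along a sequence $\nu\to\infty$, where $\eta'>\eta>0$. As in Lemma 3, Part i above yields an optimal limit $K$ and a cluster point $H_*$ of $\nu(\mathcal K_\nu-\mathcal K_\nu(0))$ that satisfies (4a). By (17), on $\ker Q(u)$ for $u=\pm1$,
$$\hat L_u\big(\nu(\mathcal K_\nu(u)-K)\big)+\eta'M\prec0,\qquad\hat L_u(K^\circ-K)-(\gamma^\circ-\gamma_0)M\prec0.$$
Add $s=(\eta'-\eta)/(\gamma^\circ-\gamma_0)$ times the second inequality to the first. The sum has a margin independent of $\nu$. For a suitable large $\nu$,
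$$H_*+\nu(\mathcal K_\nu(0)-K)+s(K^\circ-K)$$
is therefore a corrector of level $\eta$.

*Part iv (factorization).* Let $\Gamma_{\rm g}$ be the supremum of zero and of all $g$ for which some optimal $K$ and some solution of (9) satisfy $\hat L_\pm G_\pm+gM\prec0$ on $\ker Q_\pm$. Part iii and Lemma 5 give both bounds as in Theorem 1. Finiteness of $\Gamma_{\rm g}$ follows from Part i and the lower bound on the improvement for $\mathcal F_\infty$. ∎

## VI. Example

Consider the mass-spring-damper of [1], [3] in CT, with constant damping:
$$\ddot\xi+\dot\xi+(1+\lambda p)\xi=0,\qquad0<\lambda<3/2.$$
Here $b=[\,0\ \ {-\lambda}\,]^\top$ and $c=[\,1\ \ 0\,]^\top$. Put $\beta=\sqrt3/2$, $\sigma=\lambda/\sqrt3$, and $a=\frac12-\sigma$. Then $W(s)=-\lambda/((s+\sigma)^2+\beta^2)$, and
$$|(j\omega+\sigma)^2+\beta^2|^2=(\omega^2-\beta^2+\sigma^2)^2+\lambda^2.$$
The peak of $|W|$ equals one and lies at $\omega^2=\beta^2-\sigma^2$. There, $W=(-\sigma+j\omega)/\beta$ and $|W'|=1/\sigma$. Theorem 2 gives
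$$\alpha_0=\frac12-\frac\lambda{\sqrt3},\qquad\Gamma=\frac\lambda2-\frac{2\lambda^3}9.$$

The partial-convexity test restricts $\mathcal K=K_0+pK_1$ by $K_1A_1+A_1^\top K_1\succeq0$. As $c^\top b=0$, this semi-definite matrix annihilates $b$, which forces $b^\top K_1b=0$. In the notation of the proof of Theorem 2, $b$ is parallel to $x\sin\psi+y\cos\psi$. With $k=|x^\top K_1x|+|y^\top K_1y|$, it follows that
$$4\omega|x^\top K_1y|\le2\omega\,\frac{1+|\cos2\psi|}{|\sin2\psi|}\,k=2(\beta+\sigma)k.$$
Evaluate (2a) on $x$ at $p=1$ and on $y$ at $p=-1$. By (12),
$$4\omega\,x^\top K_1y+\nu k+2(\alpha-\alpha_0)\big(x^\top\mathcal K(1)x+y^\top\mathcal K(-1)y\big)\le0.$$
Hence this test certifies nothing beyond $\alpha_0$ once $\nu\ge2(\beta+\sigma)$.

At the boundary of quadratic stability, $\lambda=\sqrt3/2$, we obtain the following rates.

| Dependence on $p$ | Certified decay rate |
|---|---|
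| Affine, with partial convexity | $0$ for all $\nu\ge1+\sqrt3$ |
| Affine | $\Theta(\nu^{-2})$ |
| Quadratic | $o(\nu^{-1})$ |
| Cubic | $\frac{2\sqrt3}{9}\nu^{-1}+o(\nu^{-1})$ |
| Arbitrary $C^1$ | $\frac{\pi\sqrt3}{12}\nu^{-1}+o(\nu^{-1})$ |

For $\lambda=0.2$ and sampling time $0.05$, the threshold $2(\beta+\sigma)$ corresponds to a stiffness increment of about $0.020$ per sample. The plateau in [3, Fig. 2] begins between $0.016$ and $0.032$. This agreement is only indicative, since that figure concerns the gain of an Euler discretization.

## VII. Conclusion

For LPV systems that are affine in one parameter, the first-order benefit of a large rate bound splits into a factor of the system and a factor of the Lyapunov class. In CT, copying the affine dependence of the plant loses the entire first-order term, while one fixed non-affine basis function recovers all of it. For several parameters, affine dependence still loses this term, and cubic dependence in each parameter retains at least the fraction $1/(3n_p)$. The best such fraction remains open, as do uniform bounds on the remainder in Theorem 1 and the gain problem with parameter-dependent $B$, $C$, and $D$.

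## Appendix: Proof of Lemma 4

*Arbitrary dependence in CT.* Summing the profile inequality over increasingly fine partitions gives $\phi(1)-\phi(-1)\le\int_{-1}^1\rho=\pi/2$. Equality holds for $\phi'=\rho$.

*Polynomials in CT.* We use the classical duality between quadrature and one-sided approximation [14]. Let $\chi$ be the derivative of the Legendre polynomial of degree $k$. The Gauss–Lobatto nodes are $\pm1$ and the zeros of $\chi$. The weights are positive, and the rule is exact up to degree $2k-1$. Every profile of degree at most $2k$ therefore satisfies
$$\int_{-1}^1\phi'=\sum_jw_j\phi'(t_j)\le\sum_jw_j\rho(t_j).$$
For $k=1$, the bound is zero and is attained. For $k\ge2$ and $|p|<1$, define
$$f(p)=\frac{1-p^2}\pi\int_0^\pi\left(1-\frac{\chi(p)^2}{\chi(\sec\vartheta)^2}\right)\frac{d\vartheta}{1-p\cos\vartheta}.$$
The integrand is a polynomial in $p$ of degree at most $2k-3$. The substitution $\vartheta\mapsto\pi-\vartheta$ shows that $f$ is even. Hence $f$ is a polynomial of degree at most $2k-2$.

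The standard bounds $|\chi(p)|\le\chi(1)\le|\chi(\sec\vartheta)|$ place the bracket in $[0,1]$. Since
$$\frac1\pi\int_0^\pi\frac{d\vartheta}{1-p\cos\vartheta}=\frac1{\rho(p)},$$
we get $0\le f\le\rho$, with $f=\rho$ at every node. A primitive of $f$ is thus a profile of degree at most $2k-1$ that attains the bound.

*Arbitrary dependence in DT.* Summing over the $N$ cells of length $h$ gives the upper bound in (8). For attainment, let $\bar m(t)$ be the midpoint of the cell containing $t$, and put $\phi(p)=\int_{-1}^p\rho(\bar m(t))\,dt$.

Let $s=q-p\in[0,h]$. The sawtooth $\bar m(t)-t$ satisfies
$$\Big|\int_p^q(\bar m(t)-t)\,dt\Big|\le\frac{s(h-s)}2\le(h-s)(1\pm m),$$
because $1\pm m\ge s/2$. Hence $\int_p^q(1\pm\bar m)\,dt\le h(1\pm m)$. The Cauchy–Schwarz inequality gives $0\le\phi(q)-\phi(p)\le h\rho(m)$, so $\phi$ is a profile.

*Affine dependence in DT.* Among pairs with $|q-p|=s$, the smallest value of $\rho(m)$ is $\sqrt{s-s^2/4}$. The largest slope of an affine profile is therefore
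$$\min_{0<s\le h}h\sqrt{1/s-1/4}=\tfrac12\sqrt{h(4-h)},$$
which gives the second formula in (8). ∎
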